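# Replica symmetry breaking beyond the reentrant phase: the zero-temperature capacity of the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature storage capacity of the standard Hopfield model with unbiased binary patterns is studied, retrieval being defined by an extensive energy barrier in the overlap with a pattern. Starting from the recently established Parisi formula, we prove that $0.13819\le\alpha_c\le0.13821$. Steffan and Kühn computed the largest replica symmetric capacity at any temperature to be $0.138\,188\,5$. They found that one and two steps of replica symmetry breaking stay below this value, as a vertical Parisi–Toulouse phase boundary would. The exact capacity exceeds it, although it improves on their values by less than $2.4\times10^{-5}$. The proof does not solve the Parisi equation. It bounds the shape of the local magnetization at the lowest level of the hierarchy, and its only numerical input is a few values of elementary functions and of the error function.

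## 1 Introduction

In the replica symmetric (RS) theory of Amit, Gutfreund and Sompolinsky [2], the Hopfield model [1] has the zero-temperature capacity $\alpha_c^{\rm RS}\simeq0.137\,906$. The RS retrieval boundary bends back at low temperature [3], so that its largest load is reached at some $T>0$. Steffan and Kühn [5] corrected an earlier calculation [4] of the effects of replica symmetry breaking (RSB), and obtained numerically
$$\alpha_c^{\rm 1RSB}\simeq0.138\,186\,5,\qquad \alpha_c^{\rm 2RSB}\simeq0.138\,187\,7,\qquad \max_T\alpha_c^{\rm RS}(T)\simeq0.138\,188\,5 .$$
Both RSB values lie inside the reentrant phase. Adapting the Parisi–Toulouse hypothesis [6], they proposed that the exact boundary drops vertically, or very nearly so, from the point where the de Almeida–Thouless (AT) line meets the RS boundary. A vertical boundary would keep the exact capacity inside the reentrant phase too.

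The classical rigorous bounds are far from this accuracy. Newman, Loukianova and Talagrand [8] established energy barriers up to the loads $0.056$, $0.071$ and $0.08$; see also [9]. Stojnic [10] recovered the RS and 1RSB numbers by lifted random duality. Recently Ali, Boursier, Chen, Ho, Issa and Mourrat [11] proved a Parisi formula for the model at positive temperature. Alessandrelli and Fachechi [12] took its zero-temperature limit formally, leaving the justification open, and estimated $\alpha_c=0.138\,198\,1(14)$ numerically. This suggests that the capacity leaves the reentrant phase. In the Sherrington–Kirkpatrick (SK) model, small violations of the Parisi–Toulouse hypothesis are likewise seen in series expansions [7].

The question is whether such an effect can be proved. A trial order parameter bounds the energy, whereas the capacity depends on a derivative of the energy, so an RSB approximation to $\alpha_c$ is not by itself a bound in either direction. We work with the exact minimizer and show that
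$$0.13819\le\alpha_c\le0.13821 .$$
Here $\alpha_c$ is the supremum of the loads at which the ground state energy at fixed overlap with a pattern has an extensive barrier.

Sec. 2 defines the model. Sec. 3 reduces retrieval to an inequality for one function, the local magnetization at the lowest level of the hierarchy, and collects what can be proved about it. Sec. 4 derives the two bounds. Sec. 5 relates them to the Parisi–Toulouse hypothesis, and Sec. 6 concludes. Three technical proofs are given in appendices.

## 2 The Hopfield Model

Let $\xi_i^\mu$, for $1\le i\le N$ and $1\le\mu\le p$, be independent uniform signs, with $p/N\to\alpha>0$. Up to a constant, the Hebbian energy of $s\in\{\pm1\}^N$ is
$$H[s]=-\frac N2\sum_{\mu}(m^\mu)^2,\qquad m^\mu=\frac1N\sum_i\xi_i^\mu s_i .$$
We say that $\alpha$ *admits retrieval* if there are $0<m'<m''\le1$ and $\delta>0$ such that, with probability tending to one,
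$$\min_{m^1\ge m''}H+\delta N\ \le\ \min_{|m^1-m'|\le\delta}H .\tag{1}$$
A path of single spin flips from the best state with $m^1\ge m''$ to overlaps below $m'$ must then climb an extensive barrier. The capacity $\alpha_c$ is the supremum of these loads.

Barriers are detected by the function
$$F_N(\psi)=\max_s\Big[-\frac HN-\frac{(\psi-m^1)^2}2\Big]=\max_s\Big[\psi m^1+\frac12\sum_{\mu\ge2}(m^\mu)^2\Big]-\frac{\psi^2}2 .\tag{2}$$
Throughout, $g$ is a standard Gaussian variable, $\varphi$ is its density, and $U(x)={\rm erf}(x/\sqrt2)$.

## 3 The Ground State Energy

### 3.1 General theory

Let $\mathcal K$ be the set of functions $\chi(t)=L+\int_0^t\gamma$ on $[0,1]$, with $L\ge0$ and with $\gamma\ge0$ nonincreasing and integrable. Define
$$\Phi_t=\tfrac12(\Phi_{xx}+\gamma\Phi_x^2),\quad\Phi(0,x)=|x|+\tfrac L2,\qquad \mathcal P(\chi,h)=\Phi(1,h)+\frac\alpha2\int_0^1\frac{dt}{\chi},\tag{3}$$
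$$e(h)=\inf_{\mathcal K}\mathcal P(\chi,h),\qquad V(\psi)=\sup_{\sigma>0}\Big[\sigma e(\psi/\sigma)-\frac{\sigma^2}2\Big],\qquad F(\psi)=V(\psi)-\frac{\psi^2}2 .\tag{4}$$
Up to rescaling, this is the functional proposed in [12].

**Proposition 1.** *The infimum in (4) has a unique minimizer, which is continuous in $h$ for pointwise convergence on $(0,1]$. The function $e$ is $C^1$, with $e'(h)=\Phi_x(1,h)$, and $V$ is convex. Moreover $F_N(\psi)\to F(\psi)$ in probability for $\psi\ge5/6$. If $F$ is nonincreasing on $(0,\infty)$, this holds for every $\psi>0$.*

The proof is in Appendix A.

### 3.2 The local magnetization

For any $\chi\in\mathcal K$ and $t>0$, put
$$u=\Phi_x=U(\theta),\qquad c=u_x,\qquad y=-\frac{c_x}{2c},\qquad a=\gamma c,\qquad b=y_x-a .$$

**Lemma 2.** *On $x\ge0$ one has $b\ge0$ and $-2yb\le b_x\le yb$. Moreover $\theta$ is concave there, and $\theta_x\ge t^{-1/2}$.*

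The proof is in Appendix B. Since $c=2\varphi(\theta)\theta_x$ and $2y=\theta\theta_x-\theta_{xx}/\theta_x$, it follows that for $x\ge0$
$$u\ge U(x/\sqrt t),\qquad y\ge\frac x{2t},\qquad xc\le2\theta\varphi(\theta)<\frac12 .\tag{5}$$
We also need the elementary inequality
$$1-U(\theta)^2\le4U(\theta)\varphi(\theta)/\theta\qquad(\theta>0).\tag{6}$$
The right side minus the left tends to zero at infinity and has the derivative $4\varphi(2\theta\varphi-U)/\theta^2<0$. Inequality (6) says that $(1-U^2)/\varphi$ decreases on $[0,\infty)$.

Let $X_t$ have the density $c(t,\cdot)/2$, and set
$$A=EX_t^2,\qquad\ell=\int(1-u^2)\,dx,\qquad I=\int c^2dx,\qquad M=\int_0^ts\gamma(s)\,ds .$$

**Lemma 3.** *With $\varsigma=\frac13-\frac1\pi$ and $G=4M/(5t)$,*
$$\frac{\pi^2}4\le I\ell\le\frac83,\qquad\frac{\pi\ell^2}{16}\le A\le\pi\Big(\frac\ell4+\varsigma G\Big)^2+\varsigma G^2 .\tag{7}$$

*Proof.* (i) Regard $c$ as a function of $u$. Then $I=\int c\,du$ and $\ell=\int(1-u^2)c^{-1}du$, and Cauchy–Schwarz gives $I\ell\ge\pi^2/4$.

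The function $-c_{uu}=2y_x/c\ge0$ has the $x$-derivative $2(b_x+2yb)/c\ge0$, and $c$ vanishes at $u=\pm1$. Hence $c$ is a positive mixture of the functions $c_v=1-(|u|-v)_+^2/(1-v)^2$, $0\le v<1$. Since $I$ is linear in $c$, while $\ell$ is convex and homogeneous of degree $-1$, it suffices to bound $I\ell$ for $c_v$. Using $2\ln2<7/5$,
$$I\ell=\tfrac43(2+v)\Big[v-\tfrac{v^3}3+(1-v)^3+2v(1-v)^2\ln2\Big]\le\tfrac43\Big[2-\tfrac v5-\tfrac{v^2}5+\tfrac{v^3}3+\tfrac{v^4}{15}\Big]\le\tfrac83 .$$

(ii) Write $X_t=x(g)$, where $x(\cdot)$ is the inverse of $\theta$. By Lemma 2, $x'\le\sqrt t$ and $x'$ is nondecreasing in $|g|$. Put $\omega=Ex'=E[gX_t]\le\sqrt A$. By (6) and Chebyshev's association inequality,
$$\ell=E\big[x'(1-U^2)/\varphi\big]\le4\omega/\sqrt\pi .$$
This gives the lower bound on $A$.

(iii) Decompose $X_t=\omega g+X_\perp$ and $U(g)=g/\sqrt\pi+U_\perp$. Then $EU_\perp^2=\varsigma$ and $d^2:=EX_\perp^2=A-\omega^2$. Integration by parts gives $\ell=4E[X_tU(g)]$. From $u_t=\frac12c_x+\gamma uc$ and $\omega=\int\varphi(\theta)dx$ we obtain
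$$\frac{dA}{dt}=1-\frac{\gamma\ell}2,\qquad\frac{d\omega}{dt}=\frac12E\frac1{x'}-\frac\gamma{\sqrt\pi}.$$
Therefore
$$\frac{d}{dt}\,d^2=-E\frac{(x'-\omega)^2}{\omega x'}-2\gamma E[X_\perp U_\perp]\le-\frac{3d^2}t+2\gamma\sqrt\varsigma\,d .$$
Here we used $\omega x'\le t$, and $E(X_\perp')^2\ge3d^2$ because $X_\perp$ contains only Hermite polynomials of degree at least three. Thus
$$d\le\sqrt\varsigma\int_0^t\gamma(s)(s/t)^{3/2}ds\le\sqrt\varsigma\,G .$$
The last inequality holds for $\gamma=1_{[0,s]}$ with $s\le t$, and hence for every nonincreasing $\gamma$. Finally $\omega/\sqrt\pi\le\ell/4+\sqrt\varsigma\,d$ and $A=\omega^2+d^2$. ∎

### 3.3 The lowest level of the hierarchy

Fix $h>0$ and let $\chi$ be the minimizer. Write $m=u(1,h)$, $C=c(1,h)$ and $\chi_1=\chi(1)$.

Let $Y_t$ be the diffusion with drift $\gamma u$ and unit noise, run from $Y_1=h$ towards decreasing $t$. Put
$$Q(t)=Eu(t,Y_t)^2,\qquad\Gamma(t)=Ec(t,Y_t)^2,\qquad D(t)=Q(t)-\alpha\int_t^1\chi^{-2}.$$
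We use the standard facts [14, 15] that $Q'=-\Gamma$, that $Q(0+)=1$, and that a variation of $\gamma$ changes $\Phi(1,h)$ to first order by $\frac12\int Q\,\delta\gamma$. Thus $2\,\delta\mathcal P=D(0)\,\delta L+\int D\,\delta\gamma$.

Write $\gamma(t)=\nu([t,1])$. The variations $\delta\chi=1$ and $\delta\chi=\min(t,s)$ give $D(0)\ge0$ and $\int_0^sD\ge0$. The variations $\pm\chi$ then show that $LD(0)=0$ and that $\int_0^sD=0$ on the support of $\nu$. We draw four conclusions.

- At support points in $(0,1)$, $D=0$ and $D'=\alpha/\chi^2-\Gamma\ge0$.
- The point $1$ is not in the support, since $D(1)=m^2>0$.
- $D(0)=0$. This is clear if $L>0$. If $L=0$, finiteness of $\int\chi^{-2}$ forces the support to accumulate at $0$.
- $\nu\ne0$, since otherwise $\Gamma(0+)=\infty$ and $D<0$ near $0$.

Let $\tau\in(0,1)$ be the largest support point, and put
$$r=1-\tau,\qquad q=Q(\tau),\qquad\epsilon=1-q,\qquad w=\sqrt\alpha/\chi,\qquad w_1=w(1).$$
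The equations $D(0)=D(\tau)=0$ read $\int w^2=1$ and $w_1^2=q/r$. In particular $w_1\le1$, so $\tau\le\epsilon$. Since $Y_\tau=h+\sqrt r\,g$, the first bound in (5) and Gaussian interpolation give
$$\epsilon\le\frac2\pi\int_r^1\frac{e^{-h^2/(1+s)}}{\sqrt{1-s^2}}\,ds\le e^{-h^2/2}\sqrt\tau,\qquad\text{hence}\qquad\tau\le\epsilon\le e^{-h^2}.\tag{8}$$

The rescaled order parameter $\chi(kt)/\sqrt k$ gives $\mathcal P$ the value $k^{-1/2}\big[\Phi(k,\sqrt k\,h)+\frac\alpha2\int_0^k\chi^{-1}\big]$. Its derivative at $k=1$ must vanish, so
$$e-hm=C+\sqrt\alpha\,w_1 .\tag{9}$$
Because $h+\sqrt\alpha\le e(h)\le h+1+\sqrt\alpha$, the supremum in (4) is attained at some $\sigma>0$. With $h=\psi/\sigma$, stationarity in $\sigma$ reads
$$\psi=\psi(h):=h(e-hm)=h(C+\sqrt\alpha\,w_1).\tag{10}$$
The right derivative of $V$ at $\psi$ is at least $m(h)$.

**Lemma 4.** *If $\alpha\ge0.137$, then $\psi(h)$ is strictly increasing, and $V$ is $C^1$ on $(0,\infty)$ with $V'(\psi(h))=m(h)$.*

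*Proof.* At each $h$, the function $e$ is touched from above by $\mathcal P(\chi,\cdot)$. Hence $e''\le C$ as distributions, and $\psi'\ge\sqrt\alpha\,w_1-(h^2-1)C$. This is positive for $h\le1$.

For $h\ge1$, (5) gives $C\le2\varphi(h)$, and (8) gives $w_1^2\ge1-e^{-h^2}$. Positivity follows from $\max_{s\ge1}(s-1)^2/(e^s-1)<0.211<\pi\alpha/2$. The maximizer in (4) is therefore unique, and the envelope theorem applies. ∎

We now measure fields in units of $\sqrt r$. Put
$$z=h/\sqrt r,\qquad f(x)=u(\tau,\sqrt r\,x),\qquad X=X_\tau/\sqrt r,\qquad\hat\tau=\tau/r .$$
At $t=\tau$ put also $\hat A=A/r$, $\hat\ell=\ell/\sqrt r$, $\hat I=I\sqrt r$ and $\hat M=M/r^{3/2}$. These satisfy (7) with $t=\hat\tau$. Let
$$\rho=\varphi(z),\qquad W(x)=\rho\,e^{-x^2/2}\cosh zx,\qquad\kappa(x)=(z+1/z)\tanh zx-x .$$
Then $\epsilon=\int(1-f^2)W$, $m=Ef(z+g)$ and $\sqrt r\,C=Ef'(z+g)$. Integration by parts in (10) gives the retrieval criterion
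$$m-\psi(h)=z\,(n-\sqrt{\alpha q}),\qquad n=2\int_0^\infty f\kappa W=n_0(z)-2E\int_0^{|X|}\kappa W .\tag{11}$$
Here $n_0(z)=U(z)/z-2\varphi(z)$. Since $(z^2n_0')'=2z^2(2-z^2)\varphi$, the function $n_0$ is unimodal. Its maximum, at $z\simeq2.137$, is $\sqrt{\alpha_c^{\rm RS}}$.

Let $\lambda=z^2-1$, so that $W\le\rho e^{\lambda x^2/2}$. By Lemma 2, (5) and (6), both $f'e^{x^2/2\hat\tau}$ and $(1-f^2)e^{x^2/2\hat\tau}$ are nonincreasing on $x\ge0$. For $0\le\lambda\hat\tau<1$, Chebyshev's inequality therefore gives
$$EW(X)\le\frac\rho{\sqrt{1-\lambda\hat\tau}},\qquad\epsilon\le\frac{\rho\hat\ell}{\sqrt{1-\lambda\hat\tau}},\qquad\int f'^2W\le\frac{\rho\hat I}{\sqrt{1-\lambda\hat\tau/2}} .\tag{12}$$

The next lemma limits the amount of symmetry breaking.

**Lemma 5.** *One has*
$$\tfrac34q\hat M\le\hat\tau\,EW(X)-E\Big[X\int_0^XW\Big],\qquad\hat\tau+2\sqrt{q/\alpha}\,\hat M\le\epsilon/q .\tag{13}$$

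*Proof.* Let $J=\int(w-w_1)$. Then $1-w_1^2\ge2w_1J$, and
$$\sqrt\alpha\,J\ge w_1^2\int(\chi_1-\chi)=w_1^2M .$$
As $1-w_1^2=\epsilon-q\hat\tau$, this proves the second inequality.

Next, $\Phi(1,h)=E|h-X_1|+\chi_1/2=hm+\int_h^\infty xc(1,x)dx+\chi_1/2$. Inserting this in (9) gives
$$C-\int_h^\infty xc(1,x)\,dx=\frac{\sqrt\alpha}2\Big[\frac{1-w_1^2}{w_1}+J\Big]\ge\frac32w_1^2M .$$
Now $X_1$ has the law of $\sqrt r(X+g)$, with $g$ independent of $X$. So the left side equals $2\sqrt r\,\{\hat\tau EW(X)-E[X\int_0^XW]\}$. ∎

Finally, the lowest level is marginally stable at the one field where we need this.

**Lemma 6.** *If $h=2.13$ and $\alpha\le0.13819$, then $D'(\tau)=0$, that is, $\int f'^2W=q$.*

The proof is in Appendix C.

## 4 Results

**Theorem.** *(i) Every load $0<\alpha\le0.13819$ admits retrieval, with $m'\ge0.96$ in (1).*

*(ii) If $\alpha\ge0.13821$, then for all $0<m'<1$ and $\delta>0$,*
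$$\min_{m^1\ge m'}H\ \ge\ \min_{|m^1-m'|\le\delta}H-o(N)\quad\text{in probability.}$$

*In particular $0.13819\le\alpha_c\le0.13821$.*

The only values needed to high precision are these.

| $z$ | $\varphi(z)$ | $n_0(z)$ |
|---|---|---|
| 2.13 | 0.041 279 53 | 0.371 350 98 |
| 2.135 | 0.040 841 73 | 0.371 355 89 |

### 4.1 The lower bound

Take $h=2.13$ and $\alpha\le\Lambda_0^2=0.13819$, so that $\Lambda_0=0.371\,739\,15\ldots$ We shall show that $n>\Lambda_0\sqrt q$. Introduce the quantities of order one
$$j=\hat\ell/\rho,\qquad v=\hat A/\rho^2,\qquad\mu=\hat M/(\rho\hat\tau).$$
By (8), $\epsilon\le0.0108$ and $\hat\tau\le0.011$. As $z^2=h^2(1+\hat\tau)$, we have $\lambda\hat\tau\le0.04$ and $\rho^2\le0.001704$.

The function $\ln W$ is concave in $x^2$, and $W(3)>\rho$. Hence $W\ge\rho$ on $|x|\le3$. By (5), the region $|x|>3$ contributes less than $10^{-100}$ to every integral below. We absorb this in the rounding and use $W\ge\rho$ freely.

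*Step 1: the width.* Lemma 6, (12) and $\hat I\hat\ell\le8/3$ give
$$j\le\frac{8}{3q\sqrt{1-\lambda\hat\tau/2}} .$$
First this yields $j\le2.73$. Then (12) and $\hat\tau\le\epsilon/q$ yield $\epsilon\le0.00475$ and $\lambda\hat\tau\le0.017$, and we apply the same bounds again. In the other direction, $\rho\hat I\le q\le1$ and $\hat I\hat\ell\ge\pi^2/4$. Altogether
$$2.46\le j\le2.691,\qquad\hat\tau\le\epsilon/q\le1.0135\,\rho^2j\le0.00465,\qquad2.13\le z\le2.135 .$$

*Step 2: the shape.* With these values, (12) and (13) give
$$\mu\le1.34\,(1.0087-\hat A/\hat\tau),\qquad\hat\tau(1+0.219\mu)\le1.0135\,\rho^2j .$$
Since $v\ge\pi j^2/16$, we have $\hat A/\hat\tau\ge0.1937\,j(1+0.219\mu)$. Therefore
$$\mu\le\bar\mu(j):=\frac{1.34\,(1.0087-0.1937j)}{1+0.05684j}.$$
The last inequality of (7) now gives
$$v\le\pi(j/4+0.8\varsigma\bar\mu)^2+0.64\varsigma\bar\mu^2 .$$
The function $\bar\mu$ is positive and convex, so this bound is convex in $j$. At $j=2.46$ we have $\bar\mu<0.626$ and the bound is below $1.222$. At $j=2.691$ we have $\bar\mu<0.567$ and the bound is below $1.454$. Hence
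$$v\le j-1.237 .\tag{14}$$

*Step 3: the criterion.* We have
$$\kappa W=\rho\,e^{-x^2/2}\sum_{k\ge0}\frac{z^{2k}(z^2-2k)}{(2k+1)!}x^{2k+1}.$$
As $z^2\le5$, the series is bounded termwise by that of $z^2xe^{x^2/2}$. So $\kappa W\le z^2\rho x$ for $x\ge0$, and $n\ge n_0-z^2\rho^3v$.

Also $\epsilon\ge\rho^2j$ and $\sqrt q\le1-\epsilon/2-\epsilon^2/8$, so $\Lambda_0\sqrt q\le\Lambda_0-0.18606\,\rho^2j$. Insert (14). Since $z^2\rho>0.18606$, the worst case is $j=2.691$, and
$$n-\Lambda_0\sqrt q\ge\Xi(z)-\Lambda_0,\qquad\Xi=n_0+0.50068\,\varphi^2-1.454\,z^2\varphi^3 .$$
On $[2.13,2.135]$ we have $n_0''<-0.2$, and the other terms contribute less than $0.02$ to $\Xi''$. So $\Xi$ is concave there. From the table,
$$\Xi(2.13)>0.371\,740\,1,\qquad\Xi(2.135)>0.371\,739\,5 .$$
Both exceed $\Lambda_0$. By (11), $m>\psi(h)$ at $h=2.13$. Note also that $m\ge U(2.13)>0.9668$.

*Step 4: the barrier.* We claim that $F(\psi_2)>F(\psi_1)$ for some $0.96\le\psi_1<\psi_2<1$. For $\alpha\ge0.137$, Lemma 4 and the convexity of $V$ give $F'>0$ just below $m(2.13)$.

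For $\alpha<0.137$, (10) gives $\psi(h)<0.88$ when $h\le1$, and $\psi(h)\le h(\sqrt{0.137}+2\varphi(h))$ when $h\ge1$. The latter function is increasing and is below $0.965$ at $h=2.13$. So $\psi=0.965$ forces $h>2.13$, and $F$ has a positive right derivative there. This proves the claim.

By Proposition 1, $F_N(\psi_2)-F_N(\psi_1)$ tends to a positive constant. By (2), the maximizer for $\psi_2$ then has $m^1>(\psi_1+\psi_2)/2$ and $-H/N\ge F_N(\psi_2)$. Every state with $|m^1-\psi_1|\le\delta$ has $-H/N\le F_N(\psi_1)+\delta^2/2$. For small $\delta$ this is (1), and part (i) is proved. ∎

### 4.2 The upper bound

Put $\Lambda=0.371766$, so that $\Lambda^2<0.13821$. We show that $n<\Lambda\sqrt q$ for every $h>0$.

*Step 1: $z\notin(1.95,2.3)$.* Since $\sqrt q\ge2\int_0^\infty fW$, we have
$$n-\Lambda\sqrt q\le E\,K(|X|),\qquad K(x)=2\int_x^\infty(\kappa-\Lambda)W .$$
The function $\kappa$ is concave on $x\ge0$, vanishes at $0$, and is largest at ${\rm arsinh}(z)/z\le1$. If it never reaches $\Lambda$, then $K<0$.

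Otherwise let $x_1\le1$ be the first point where it does. Then $K$ increases up to $x_1$, decreases, and finally increases to $0$. So it suffices to show $K(x_1)<0$. By concavity of $\kappa$,
$$K(x_1)\le n_0-\Lambda(1-x_1W_1),\qquad W_1=\max_{[0,x_1]}W .$$
For $z\ge1$, $\kappa$ increases with $z$. For $x\le1$, $\varphi(z)\cosh zx$ decreases with $z$. Evaluation at the ends of the following ranges therefore completes this step.

| $z$ | $x_1\le$ | $W_1\le$ | $n_0\le$ | $\Lambda(1-x_1W_1)\ge$ |
|---|---|---|---|---|
| $(0,1]$ | 1 | 0.4 | 0.199 | 0.223 |
| $[1,1.5]$ | 0.45 | 0.27 | 0.319 | 0.326 |
| $[1.5,1.8]$ | 0.18 | 0.135 | 0.358 | 0.362 |
| $[1.8,1.95]$ | 0.12 | 0.081 | 0.3674 | 0.3681 |
| $[2.3,\infty)$ | 0.12 | 0.03 | 0.3689 | 0.3704 |

*Step 2: $1.95\le z\le2.3$.* From $h^2=rz^2\ge(1-e^{-h^2})z^2$ we get $h^2\ge3.7$ and $\epsilon\le0.0248$.

The derivative of $\kappa(x)\cosh zx$ is $z^2\cosh zx-zx\sinh zx$. This is at least $z^2$ when $x\le z\tanh(zx/2)$, and hence on $[0,\sqrt3]$. It follows that
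$$2\int_0^x\kappa W\ge z^2\rho\,(x^2-x^4/3)$$
on that interval. The inequality persists beyond it, because $\kappa$ changes sign once and $n_0>0$, so the left side stays positive.

As $|X|\le\sqrt{\hat\tau}\,|g|$, we obtain $n\le n_0-z^2\rho(\hat A-\hat\tau^2)$. By (7) and (12), $\hat A\ge\pi\epsilon^2(1-\lambda\hat\tau)/(16\rho^2)$. Use $\hat\tau\le\epsilon/q$ and $\sqrt q\ge1-\epsilon/2-\epsilon^2/7$, and write $\epsilon=\rho s/z^2$, where $0\le s\le4.7$. This gives
$$n-\Lambda\sqrt q\le n_0-\Lambda+\frac\rho{z^2}\Big[\frac{\Lambda s}2-\frac{\pi s^2}{16}\big(1-5.36\rho^2-0.072\rho-0.832\rho s\big)\Big].$$
The bracket increases with $\rho$ and is a concave cubic in $s$ on this range. Its maximum is below $k=0.0463$ for $\rho\le0.0596$. It is below $k=0.0455$ for $\rho\le0.044$, which covers $z\ge2.1$.

It remains to see that $\Omega(z)=z(n_0-\Lambda)+k\varphi/z$ is negative. We have $\Omega'=(2z^2-k-k/z^2)\varphi-\Lambda$, and $\Omega''<-0.4$ on $[1.95,2.3]$.

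- For $k=0.0463$, $\Omega(2.1)<0<\Omega'(2.1)$. This settles $z\le2.1$.
- For $k=0.0455$, $\Omega(2.13)<-2.1\times10^{-6}$ and $|\Omega'(2.13)|<5.1\times10^{-4}$. So $\Omega<-2.1\times10^{-6}+(5.1\times10^{-4})^2/0.8<0$.

*Step 3: no barrier.* Let $\alpha\ge0.13821$. By (11) and Lemma 4, $V'(\psi)<\psi$, so $F$ decreases. By Proposition 1, $F_N\to F$, and the convergence is locally uniform on $(0,\infty)$ by convexity.

The continuous function $V'$ runs from $0$ to $1$, so any $m'\in(0,1)$ equals $V'(\psi)$ for some $\psi$. By convexity, the maximizer in (2) has $m^1\to m'$, and its value of $-H/N$ tends to $F(\psi)+(\psi-m')^2/2$. Any state with $m^1\ge m'$ satisfies
$$-H/N\le F_N(\psi+m^1-m')+\tfrac12(\psi-m')^2\le F(\psi)+\tfrac12(\psi-m')^2+o(1).$$
This proves part (ii). ∎

## 5 Relation with the Parisi–Toulouse Hypothesis

The following leading-order picture is not used in the proofs, but it explains the result. Near the maximum of $n_0$, the criterion (11) reads
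$$\sqrt{\alpha_c}\approx\sqrt{\alpha_c^{\rm RS}}+z^2\rho^3\,(j-v).$$
The RS equations at temperature $T$ have the same form, with $f$ a hyperbolic tangent whose width is proportional to $T$.

For that shape $v=\pi^2j^2/48$. The gain $j-v$ is then largest at $j=24/\pi^2$, where it equals $12/\pi^2\simeq1.216$. This is the turning point of the RS boundary. The AT condition fixes $j=8/3$, with gain $1.205$. This accounts for the observation in [5] that the AT line meets the boundary just above its turning point.

A vertical boundary amounts to keeping the gain $1.205$ down to $T=0$. The exact solution does keep the AT condition, by Lemma 6, but its shape changes. The diffusion in (3) draws $f$ towards an error function, for which $v=\pi j^2/16$ and the largest gain is $4/\pi\simeq1.273$. Lemmas 3 and 5 show that the nonlinear term is too weak to restore the hyperbolic tangent. By (14) the gain is at least $1.237$, more than any temperature provides in the RS theory.

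## 6 Summary and Discussion

The zero-temperature capacity defined by (1) lies between $0.13819$ and $0.13821$. It thus exceeds the RS maximum computed in [5], and a strictly vertical boundary below the AT point would not reach it. The weaker proposal of [5], that the boundary is very nearly vertical, is borne out at $T=0$: the exact solution adds less than $2.4\times10^{-5}$ to the 1RSB value.

Part (ii) also shows that retrieval seen in simulations at loads near $0.145$ cannot be attributed to a barrier of the form (1). We have not treated the dynamics, the shape of the exact boundary at $T>0$, or the low-activity models of [5].

## Appendix A. The Zero-Temperature Limit

We prove Proposition 1. Step (ii) follows the approach of [17], and step (iii) repeats the reduction of [11] in the presence of a field.

(i) *The cited result.* For $B>0$, let $\mathcal K_B$ consist of those $\chi\in\mathcal K$ that equal $Bt$ near $0$. Let $\mathcal P_B$ be (3) with the initial condition $B^{-1}\ln\cosh Bx$, and with $1/\chi$ replaced by $1/\chi-1/(Bt)\ge0$. Consider
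$$\mathcal H(s)=\frac{|\mathsf Gs|^2}{2N}+N\sum_{\mu\le k}{\bf y}_\mu m^\mu,$$
where $\mathsf G$ is a standard Gaussian $p\times N$ matrix. After rescaling, Theorem 1.3 of [11] states that $(\beta N)^{-1}E\ln\big(2^{-N}\sum_se^{\beta\mathcal H}\big)$ converges to
$$\sup_{\sigma>0}\Big\{-\frac{\sigma^2}2+\frac\alpha{2\beta}\Big(1+\ln\frac{\beta\sigma^2}\alpha\Big)+\sigma\inf_{\mathcal K_{\beta\sigma}}E\,\mathcal P_{\beta\sigma}(\chi,{\bf y}\cdot\varepsilon/\sigma)\Big\},$$
where $\varepsilon$ is a vector of independent signs. By their Theorem 1.4, this is at most its value for $k=1$ and field $|{\bf y}|$.

(ii) *The limit $\beta\to\infty$.* The comparison principle gives $0\le\Phi-|x|-\chi(t)/2\le E|x+\sqrt t\,g|-|x|$, and
$$\|\Phi(1)-\tilde\Phi(1)\|_\infty\le\|\Phi(t)-\tilde\Phi(t)\|_\infty+\tfrac12\int_t^1|\gamma-\tilde\gamma| .$$
So $\Phi(1,\cdot)$ is continuous under pointwise convergence of $\chi$ on $(0,1]$. Changing the initial condition costs at most $(\ln2)/B$.

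Near-minimizers have bounded $\chi(1)$, and hence pointwise convergent subsequences. By Fatou's lemma, $\liminf_B\inf E\mathcal P_B\ge\inf E\mathcal P$. The reverse bound follows by testing with $\min(\chi+\eta,Bt)$ and letting $\eta\to0$.

The infima are 1-Lipschitz in the field and differ from its mean modulus by $O(1+1/B)$. So the limit commutes with the supremum over $\sigma$, and
$$\frac1NE\max_s\mathcal H\to V_k({\bf y}):=\sup_\sigma\Big[\sigma\inf_{\mathcal K}E\mathcal P(\chi,{\bf y}\cdot\varepsilon/\sigma)-\frac{\sigma^2}2\Big]\le V(|{\bf y}|).\tag{15}$$
In particular $V=V_1$ is convex.

The same compactness argument gives a minimizer for $e(h)$. It is unique, since $\Phi(1,h)$ is convex in $\gamma$ [16] and $\int1/\chi$ is strictly convex. Continuity in $h$ follows, and the envelope theorem gives $e\in C^1$.

(iii) *Binary patterns.* Gauge $\xi^1$ to $1$, and write $\frac12\sum_{\mu\ge2}(m^\mu)^2=\max_{\bf z}[\sum{\bf z}_\mu m^\mu-|{\bf z}|^2/2]$. The norm bound for the pattern matrix lets us restrict to $|{\bf z}|\le K_0$, for a constant $K_0$. At most $k=\lceil K_0^2/\delta^2\rceil$ coordinates of ${\bf z}$ then exceed $\delta$ in modulus.

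Fix a set of $k$ coordinates, and require $|{\bf z}_\mu|\le\delta$ outside it. The restricted maximum is convex and $K_0N^{-1/2}$-Lipschitz in the patterns, so it concentrates exponentially. There are only polynomially many sets, so it suffices to study the mean for one of them.

Replace ${\bf z}$ by a net of $e^{O(N)}$ points, and the maximum by a free energy at inverse temperature $\beta$. Interpolate the patterns outside the set to Gaussian ones, as in [18]. Changing one binary entry changes the Gibbs weights by a factor $e^{O(\beta\delta)}$. The total error of the integrations by parts is therefore $O(\beta^2e^{O(\beta\delta)})$ times the Gibbs mean of $\sum|{\bf z}_\mu|^3\le\delta K_0^2$, the sum being taken outside the set.

Let $N\to\infty$, $\delta\to0$ and $\beta\to\infty$ in this order, and then refine the net. This gives the upper bound in
$$V(\psi)-o(1)\le F_N(\psi)+\frac{\psi^2}2\le\sup_{k,{\bf y}}\Big[V_{k+1}(\psi,{\bf y})-\frac{|{\bf y}|^2}2\Big]+o(1).\tag{16}$$
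For the lower bound take the empty set. With Gaussian patterns the optimal ${\bf z}$ has a rotation invariant law, so the restriction $|{\bf z}_\mu|\le\delta$ costs nothing.

(iv) *No second pattern condenses.* If $F$ is nonincreasing, (15) shows that the two sides of (16) agree.

Suppose instead that $\psi\ge5/6$, and let $u=u(1,\cdot)$. For $s\le h/4$, the slope of the chord of $u$ over $[h-s,h+s]$ is at most $c(3h/4)\le2/(3h)$, by (5). For $h/4\le s\le h$ it is at most $1/(h+s)\le0.8/h$, by concavity. Hence
$$\Phi(1,h+s)+\Phi(1,h-s)-2\Phi(1,h)$$
is at most $0.8s^2/h$ for $s\le h$, and at most $0.8h+2(s-h)$ for $s\ge h$. Both bounds are at most $5s^2/(6h)$. Taking $h=\psi/\sigma$ gives $V_{k+1}(\psi,{\bf y})\le V(\psi)+5|{\bf y}|^2/(12\psi)$, and again the two sides agree. ∎

## Appendix B. Maximum Principles

We prove Lemma 2. Slope inequalities of the kind stated for $b$ were developed for the SK model by Lopatto and H.-B. Chen [13]. We include a derivation.

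First take the initial condition $B^{-1}\ln\cosh Bx$ and a step function $\gamma\le B$. Then $c>0$ and all ratios $\partial_x^kc/c$ are bounded [14, Lemma 3.1]. Put
$$\mathcal D=\partial_t-\tfrac12\partial_x^2-(\gamma u-2y)\partial_x,\qquad\delta=yb-b_x,\qquad\delta^*=2yb+b_x .$$
Where $\gamma$ is constant, differentiation of (3) gives $\mathcal Dc=(a-4y^2)c$ and $\mathcal Dy=2ay$. From these,
$$\mathcal Db=-(a+2b)b,\qquad\mathcal D\delta=-(a+5b)\delta+3yb^2,\qquad\mathcal D\delta^*=-(4a+8b)\delta^*+12yb(a+b).$$
Initially $b=(B-\gamma)c$. A downward jump of $\gamma$ adds a positive multiple of $c$ to $b$, which increases $\delta$ and leaves $\delta^*$ unchanged. The maximum principle gives $b\ge0$, hence $y\ge0$ on $x\ge0$, and then $\delta,\delta^*\ge0$ there. It also gives $b\le1/(2(t-t_1))$ if $\gamma$ is constant on $(t_1,t]$.

Next, $\theta_t=\frac12\theta_{xx}-\frac12\theta\theta_x^2+\gamma u\theta_x$. So $Z=\theta_{xx}=\theta_x(\theta\theta_x-2y)$ satisfies
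$$Z_t=\tfrac12Z_{xx}+(\gamma u-\theta\theta_x)Z_x+\big(3a-\tfrac52\theta_x^2-\theta Z\big)Z-a\theta\theta_x^2 .$$
As $y$ is bounded, $c=O(1-u)$. Thus $\theta_x$, $\theta\theta_x$ and all coefficients are bounded. Initially $Z\le0$ on $x\ge0$ by (6), and $Z(t,0)=0$. Hence $Z\le0$ on $x\ge0$.

For general $\chi$, approximate $\gamma$ in $L^1$ and let $B\to\infty$. For $t>0$ the $x$-derivatives converge by interior parabolic estimates, and $c>0$ by the strong maximum principle. So the inequalities persist.

Finally, $u_t\ge\frac12u_{xx}$ on $x\ge0$ gives $\theta\ge x/\sqrt t$. Concavity turns this into $\theta_x\ge t^{-1/2}$. ∎

## Appendix C. Marginal Stability

We prove Lemma 6. The covariance argument is modelled on the exclusion of gaps in the SK model [13, 14]. Here the term $\int1/\chi$ demands a stronger inequality, and it also supplies the positive term that absorbs the external field.

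(i) *A critical time.* Suppose $D'(\tau)>0$. Then $\tau$ is isolated in the support, and $\gamma$ is a positive constant on $(t_1,\tau)$, where $t_1$ is a support point or $0$. We have $D(t_1)=D(\tau)=\int_{t_1}^\tau D=0$. So $D'$ takes the signs $+,-,+$ in this order, and $\chi-\sqrt{\alpha/\Gamma}$ has a positive local maximum at some $t_*\in(t_1,\tau)$. Writing a dot for $-\partial_t$, we have at $t_*$
$$\bar\Theta:=\dot\Gamma/\Gamma=2\gamma\sqrt{\Gamma/\alpha}>2\gamma/\chi,\qquad\ddot\Gamma/\Gamma\le\tfrac32\bar\Theta^2 .\tag{17}$$
By (8), $\tau\le0.0108$ and $\chi\le\sqrt{\alpha/q}\le0.374$.

(ii) *The field distribution.* Let $P$ be the symmetrized density of $Y_t$, and put
$$\eta=P_x/P,\qquad R=\gamma u-\eta,\qquad S=y-\eta .$$
The function $Pe^{-\gamma\Phi}$ solves the heat equation in the dotted time. Hence
$$\dot R=\tfrac12R_{xx}-RR_x,\qquad\dot S=\tfrac12S_{xx}-RS_x+bS+\delta .$$
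On $[t_*,\tau]$ the functions $a,b,R_x,R_{xx}$ are bounded. So maximum principles apply, and Gaussian decay justifies the integrations by parts below.

At $t=\tau$ we have $\eta=(h/r)\tanh(hx/r)-x/r$. On $x\ge0$ this gives $R_x\ge-3.7$, $R_{xx}\le7.7$, $\eta\ge-x/r$ and, by (5), $S\ge0$. The zero-order terms in the equations for $R_x$ and $R_{xx}$ are $-R_x^2$ and $-3R_xR_{xx}$. Moreover $\gamma u+x/r$ is a supersolution of the equation for $R$. Since the elapsed time is at most $0.0108$, we obtain at $t_*$, for $x\ge0$,
$$R_x\ge-4,\qquad R_{xx}\le9,\qquad\eta\ge-x/r,\qquad S\ge0 .\tag{18}$$

(iii) *A lower bound on $\bar\Theta$.* Let $\langle\cdot\rangle$ be the average on $x\ge0$ with weight $c^2P$ at $t_*$. Put $\mathcal A=\partial_x-(3y+S)$. Then $\langle\mathcal AO\rangle=0$ for odd $O$ of polynomial growth. Itô's formula [14, Lemma 2.1] gives
$$\bar\Theta=\langle\Theta\rangle,\quad\Theta=4y^2-2a,\qquad\ddot\Gamma/\Gamma=\big\langle(4y^2-2a-2b)^2-48ay^2+6a^2\big\rangle .$$
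By (5) and (18), $x\le2\tau y$ and $3y+S\le4.03y$. Taking $O=x$ gives $\langle y^2\rangle>11$.

The variable $u$ has the nonincreasing density $\propto cP$ on $[0,1]$, so $\langle u^2\rangle\le1/3$. Taking $O=u$ then gives $\langle c\rangle\le2.33\langle y^2\rangle^{1/2}$. By the first part of (17),
$$\bar\Theta>\frac{4\langle y^2\rangle}{1+0.872\langle y^2\rangle^{1/2}}>11 .$$

(iv) *A covariance kernel.* Define $\zeta$ by $c^2P\zeta=\int_x^\infty c^2P(\Theta-\bar\Theta)$. Since $\Theta$ is nondecreasing, $\zeta\ge0$. We claim that $\zeta\le2y$. Indeed,
$$\mathcal A(2y-\zeta)=-2\Delta,\qquad\Delta=y^2+yS-b+\bar\Theta/2,\qquad\Delta_x=y(2y_x+R_x)+y_xS+\delta .$$
Where $\Delta\le0$ we have $y_x\ge b\ge\bar\Theta/2$, and hence $\Delta_x>0$ for $x>0$. So $\Delta$ can change sign only from $-$ to $+$. As $c^2P(2y-\zeta)$ vanishes at $0$ and at infinity, the claim follows.

(v) *The contradiction.* Let $\Psi=5b-a-y^2+S^2-S_x$. Using $y_x=a+b$ and $a_x=-2ya$, expansion gives
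$$(4y^2-2a-2b)^2-48ay^2+6a^2=\tfrac12\Theta\Psi+4y\delta+\mathcal A\big(9ya+4yb-6y^3+\tfrac12\Theta S\big).$$
The choices $O=y$ and $O=S$ give $\langle\Psi\rangle=3\bar\Theta+2\langle y^2+yS\rangle$. Since $S_x=b+R_x$,
$$\Psi_x=2b(y+S)+2SR_x-R_{xx}-4\delta .$$
Finally $\langle\Theta\Psi\rangle=\bar\Theta\langle\Psi\rangle+\langle\zeta\Psi_x\rangle$. Collecting terms, and using (18) and $0\le\zeta\le2y$,
$$\begin{aligned}\frac{\ddot\Gamma}\Gamma-\frac32\bar\Theta^2&=\bar\Theta\langle y^2+yS\rangle+\big\langle\zeta\,[b(y+S)+SR_x-\tfrac12R_{xx}]\big\rangle+\big\langle(4y-2\zeta)\delta\big\rangle\\&\ge(\bar\Theta-8)\langle yS\rangle+\bar\Theta\langle y^2\rangle-9\langle y^2\rangle^{1/2}>0 .\end{aligned}$$
This contradicts (17). ∎
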